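# Trained Networks That Look Untrained: Exact Representation via $t$-wise Independent Gaussian Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

POET trains a network by multiplying its random weight matrices by learned orthogonal matrices. Its authors argue that the trained matrices keep the distribution of the initialization, but their calculation treats the orthogonal factors as independent of the weights. We ask how far this property can hold in a network that computes a prescribed function. We consider fully connected ReLU networks with biases, scalar output and inputs in the unit ball. Every target with $D$ hidden layers and width $w$ is represented, with probability $1-\delta$ and exactly up to a positive output scale, by an orthogonally transformed random network in which **any $t$ weight matrices are exactly independent Gaussian matrices**. This network has $(t+1)D+1$ layers and width $O(t^{7/2}w)+O_t(\log(2D/\delta))$, and its biases follow a rule that does not involve the target. If the width is unrestricted, $t$ extra layers suffice. They are also necessary for every nonlinear, positively homogeneous target that ignores some input direction. These are existence results and do not describe what gradient descent finds.

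## 1 Introduction

Properties of individual weight matrices are often used to explain why a trained network works. POET, introduced by Qiu et al. [1], builds such properties into training. It replaces a random matrix $W^0$ by $RW^0P$ and learns only the orthogonal factors, so the singular values never change. Qiu et al. also make a stronger claim. Since a Gaussian matrix is orthogonally invariant, they conclude that a trained matrix cannot be told apart from a fresh one [1, Sections 4 and 6, Appendix B]. This claim faces two difficulties.

- **Learned factors depend on the weights.** The identity $RW^0P=_dW^0$ holds for factors independent of $W^0$, but not in general. Factors taken from the singular value decomposition make $RW^0P$ diagonal.
- **Layers must cooperate.** The function that was learned has to be stored somewhere. Even if each matrix looks random, one might expect two or three adjacent matrices to reveal it.

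*How many layers of a trained network can jointly keep the distribution of the initialization?* We show that any fixed number can, at a constant-factor cost in width and depth, apart from an additive logarithmic term in the width. Our contributions are:

- We represent any ReLU target, with high probability and up to a positive scale, by a network whose layers are $t$-wise independent. The independence is exact and holds for all four initializations considered in [1] (Theorem 1).
- We determine the price in depth when the width is free. It is exactly $t$ layers for nonlinear homogeneous targets with an unused input direction (Theorem 2). In particular, a network with $L\ge3$ layers that represents one ReLU neuron of at least two inputs can have $(L-2)$-wise independent layers, but not $(L-1)$-wise independent layers.
- We construct $t+1$ Gaussian matrices, any $t$ of them independent, whose product has a prescribed corner of linear size, with high probability and up to a positive scale (Theorem 3).

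## 2 From Spectrum-preserving Training to Distribution-preserving Training

**Networks.** An input $x$ in the unit ball of $\mathbb R^k$ is padded with zeros to $h_0\in\mathbb R^d$. A network with $L$ layers $W_\ell\in\mathbb R^{d\times d}$ computes
$$h_\ell=(W_\ell h_{\ell-1}+b_\ell)_+\quad(\ell<L),\qquad \mathcal N(x)=(W_Lh_{L-1}+b_L)_1 .$$
A *target* with $D\ge1$ hidden layers and width $w$ is a scalar ReLU network $f$ with arbitrary weights and biases, whose input dimension and hidden widths are at most $w$. The network *represents* $f$ if $\mathcal N=cf$ on the unit ball for some $c>0$. A scale has to be allowed because frozen spectra bound the Lipschitz constant.

**Initialization.** The matrices $W_\ell^0$ are independent with a common law $\mu$, which is one of the following:

- i.i.d. centered Gaussian entries (standard and Xavier initialization);
- such a matrix with its rows normalized (normalized Gaussian initialization);
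- Haar measure on $O(d)$ (uniform-spectrum initialization).

In each case $W\sim\mu$ is almost surely invertible and *right-invariant*, meaning that $WU\sim\mu$ for every fixed $U\in O(d)$.

**Training.** A *training rule* chooses $R_\ell\in SO(d)$ as a measurable function of the initialization, the target and independent randomness, and sets $W_\ell=W^0_\ell R_\ell$. Our neurons are rows, so this is the one-sided case of POET known as orthogonal training [2]. It preserves the Gram matrix $W_\ell W_\ell^\top$, and hence both the spectrum and the hyperspherical energy.

We say that a set $S$ of layers *looks untrained* if
$$\big((W_\ell)_{\ell\in S},\ (W_\ell W_\ell^\top)_{\ell\le L}\big)$$
has exactly the law it had at initialization. The network is *$t$-indistinguishable* if every set of at most $t$ layers looks untrained. In particular, any $t$ of its matrices are then independent with law $\mu$.

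Below, $t\ge1$ and $\delta\in(0,1)$. The letter $C$ denotes a sufficiently large absolute constant, and $C_t$ one that depends only on $t$.

**Theorem 1 (Proportional width).** *Let $L=(t+1)D+1$ and $d\ge Ct^{7/2}w+C_t\log(2D/\delta)$. Split the first $L-1$ layers into $D$ consecutive blocks of length $t+1$. For every target $f$ with $D$ hidden layers and width $w$, there are a training rule and biases such that:*

1. *The network represents $f$ with probability at least $1-\delta$.*
2. *Every set of layers that omits at least one layer of each block looks untrained. In particular, the network is $t$-indistinguishable.*
3. *Only the last matrix of each block is rotated. Each $b_\ell$ is a fixed affine function of $W_\ell$, and this function does not depend on the weights or biases of $f$.*

Let $D(f)$ be the least number of hidden layers in a ReLU network of any width that computes $f$ on the unit ball.

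**Theorem 2 (The price in depth).**

*(a) Let $f$ be a target with $D$ hidden layers and width $w$. If $L=D+t+1$ and $d\ge C_t(10w)^D\log(2wD/\delta)$, then some $t$-indistinguishable network represents $f$ with probability at least $1-\delta$. Only layer $t+1$ is rotated, and the biases are as in Theorem 1.*

*(b) Let $f$ be a nonlinear, positively homogeneous target. Suppose that, for some $v\ne0$, we have $f(x+\lambda v)=f(x)$ for all $x$ and $\lambda$. If a $t$-indistinguishable network of any width, with arbitrary biases, represents $f$ with positive probability, then $L\ge D(f)+t+1$.*

For the targets in (b), the least number of layers is therefore exactly $D(f)+t+1$. Without the distributional constraint it is $D(f)+1$. The proofs are in Appendices D and E.

## 3 Sharing a Linear Map among Random Layers

### 3.1 General Framework

Large biases make a ReLU layer act linearly on bounded inputs. The main task is therefore to hide one matrix of the target in a product of $t+1$ random matrices.

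**Theorem 3.** *Let $d\ge Ct^{7/2}m$, let $M\in\mathbb R^{m\times m}$, and let $W_1,\dots,W_{t+1}$ be independent with law $\mu$. There is a random $R\in SO(d)$, depending measurably on these data and on independent randomness, such that:*

1. *In the list $W_1,\dots,W_t,W_{t+1}R$, every proper subset looks untrained.*
2. *With probability at least $1-C_te^{-d/C_t}$, the top-left $m\times m$ block of $W_{t+1}RW_t\cdots W_1$ equals $cM$ for some $c>0$.*

For Haar matrices this is the familiar one-time pad in a group [4]. A single omitted factor makes the partial product uniform, and every later factor keeps it uniform.

Gaussian matrices do not behave this way. An omitted layer makes the signal isotropic, but the following layers give it a covariance that an observer can compute. The last layer must align with the signal without being correlated with that covariance. It must do so without knowing which layer was omitted.

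### 3.2 Restoring Uniformity by Enlarging a Frame

We keep the signal inside a frame that remains uniform and grows slightly at each layer. Let $\mathrm{St}(n,a)$ be the set of $n\times a$ matrices with orthonormal columns. We say that $F\in\mathrm{St}(n,a)$ *carries* $X\in\mathbb R^{n\times m}$ if
$$X=F\begin{pmatrix}cI_m\\ *\end{pmatrix}\quad\text{for some }c>0 .$$
The lower block is unrestricted. It absorbs the anisotropy of the signal, and the last layer will annihilate it. Carrying is preserved when $X$ is multiplied by a positive scalar, and when $F$ and $X$ are multiplied on the left by the same orthogonal matrix.

For a multiple $n$ of $256t$, put
$$\tau=\frac1{128t},\qquad \theta=\frac\tau{32},\qquad a_s=\Big(\frac1{32}+s\tau\Big)n\quad(0\le s\le4t),$$
$$J=\mathrm{diag}(I_{n/2},-I_{n/2}),\qquad \Lambda=e^{\theta J}.$$
The $a_s$ are even integers, and $a_{4t}=n/16$. The first lemma reduces a general small distortion to the single matrix $\Lambda$, which has a large symmetry group.

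**Lemma 1.** *Every $n\times n$ matrix with condition number at most $e^\theta$ can be written as $\kappa\,U_4\Lambda U_3\Lambda U_2\Lambda U_1\Lambda U_0$, with $\kappa>0$ and $U_i\in O(n)$.*

**Lemma 2.** *Let $m\le\tau^{3/2}n/20$ and $0\le s<4t$. There is a randomized map $F\mapsto F'$ from $\mathrm{St}(n,a_s)$ to $\mathrm{St}(n,a_{s+1})$ with the following properties when $F$ is uniform:*

1. *$F'$ is exactly uniform.*
2. *With probability at least $1-C_te^{-n/C_t}$, the frame $F'$ carries $\Lambda X$ for every $X$ that $F$ carries.*

The proofs are in Appendices A and B. The idea of Lemma 2 is that the principal angles of a larger uniform frame interlace those of a smaller one with room to spare. The spare room accommodates the stretch $\Lambda$.

### 3.3 Overall Construction

**Step 1: Restriction to a subspace.** Let $n$ be the largest multiple of $256t$ not exceeding $\theta^2d/100$. The assumption on $d$ gives $n\ge\theta^2d/200$ and $m\le\tau^{3/2}n/20$. Set $N_0=\mathrm{span}(e_1,\dots,e_n)$ and $N_j=W_jN_{j-1}$ for $j\le t$. Choose a basis $E_j\in\mathrm{St}(d,n)$ of $N_j$ that depends only on this subspace, with $E_0$ the standard basis. Write
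$$W_jE_{j-1}=E_jB_j,\qquad B_j=T_jO_j,\qquad T_j=(B_jB_j^\top)^{1/2},\qquad O_j\in O(n).$$

**Step 2: Frame initialization.** Let $X_0$ and $F_0$ consist of the first $m$ and the first $a_0$ columns of $I_n$, respectively. Define the signal by $X_j=B_jX_{j-1}$.

**Step 3: Frame propagation.** For $j=1,\dots,t$, obtain $F_j\in\mathrm{St}(n,a_{4j})$ from $O_jF_{j-1}$ as follows. If $T_j$ has condition number at most $e^\theta$, factor it by Lemma 1 and process the factors from right to left. For each $U_i$, multiply the frame by $U_i$. For each $\Lambda$, apply Lemma 2 with fresh randomness. If the condition number is larger, draw a fresh uniform $F_j$.

**Step 4: Choice of a destination.** Let $A$ consist of the first $m$ rows of $W_{t+1}E_t$. It has rank $m$ almost surely, by invertibility and right-invariance. Set
$$K=\frac{\sigma_{\min}(A)}{1+\|M\|}\,[\,M\ \ 0\,]\in\mathbb R^{m\times a_{4t}},\qquad F_*=A^+K+V_A\big(I-K^\top(AA^\top)^{-1}K\big)^{1/2}.$$
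Here $A^+$ is the pseudoinverse, and $V_A\in\mathrm{St}(n,a_{4t})$ depends only on $A$ and has its range in $\ker A$. Then $F_*\in\mathrm{St}(n,a_{4t})$ and $AF_*=K$.

**Step 5: Rotation.** Draw $Q$ uniformly from $\{Q\in O(n):QF_t=F_*\}$. Define $R$ on $N_t$ by $RE_t=E_tQ$. On $N_t^\perp$, let it be the identity or a reflection determined by $N_t$, whichever gives $\det R=1$.

All deterministic choices here and in the appendices are made from nonempty semialgebraic families, so they can be made measurably. Appendix C proves that this construction satisfies Theorem 3.

## 4 Discussions and Consequences

**What weight statistics can certify.** Fix the input dimension and the size of the target in Theorem 1. Consider any statistic of $t$ layers, including their biases, together with the spectra and hyperspherical energies of all layers. Its law is the same for every target, whether that target classifies correctly or memorizes random labels. Such statistics can be informative for particular optimizers [14], but this requires information about the training rule. There is no conflict with the margin bound discussed in [1], since our output scale can be small.

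**Where the target is stored.** The rule for the biases does not involve the target, and neither does the law of any $t$ layers. The target is stored entirely in dependencies among at least $t+1$ matrices. Theorem 2(b) shows that even freely chosen biases cannot replace these dependencies.

**Limitations.** The construction uses large biases, and its output scale can decrease exponentially with the number of layers or faster. We do not treat attention or bias-free architectures. The lower bound concerns exact representation. Theorem 1 has optimal depth when $D=1$. For larger $D$, we do not know whether proportional width forces a depth of order $tD$. We also do not claim that $t^{7/2}$ is optimal.

## 5 Related Work and Concluding Remarks

**Related work.** Orthogonal training [2], POET [1] and POET-X [3] are designed to preserve deterministic invariants of each layer. The distributional calculation in [1] covers one matrix and factors independent of it.

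Several works obtain expressivity from frozen random weights by training something else: masks [5], normalization parameters [6], biases [7] or embeddings [8]. There the target is stored in the additional parameters. The replication of neurons in our Theorem 2(a) is close in spirit to [6]. Rainbow networks [9] model trained layers as aligned random matrices with learned covariances.

Undetectable backdoors [10, 11] plant a secret in a random first layer, with computational or statistical closeness to the original law. We encode an entire network and obtain equality of joint laws.

Hiding a product by randomizing its factors goes back to Kilian [4], and security against $t$ probes is the theme of private circuits [12]. Couplings with prescribed higher-order marginals are studied in [13]. We know of no earlier version of Theorem 3 for Gaussian factors.

**Concluding remarks.** The indistinguishability proposed in [1] does not follow from the parameterization alone. It is nevertheless compatible with representing arbitrary ReLU targets, even for any $t$ layers jointly. For the targets of Theorem 2(b), its cost at unrestricted width is exactly $t$ layers.

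## References

[1] Z. Qiu, S. Buchholz, T. Z. Xiao, M. Dax, B. Schölkopf, W. Liu. Reparameterized LLM training via orthogonal equivalence transformation. NeurIPS, 2025. arXiv:2506.08001.

[2] W. Liu et al. Orthogonal over-parameterized training. CVPR, 2021.

[3] Z. Qiu, L. Liu, A. Weller, H. Shi, W. Liu. POET-X: Memory-efficient LLM training by scaling orthogonal transformation. arXiv:2603.05500, 2026.

[4] J. Kilian. Founding cryptography on oblivious transfer. STOC, 1988.

[5] E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. ICML, 2020.

[6] A. Giannou, S. Rajput, D. Papailiopoulos. The expressive power of tuning only the normalization layers. COLT, 2023.

[7] E. Williams et al. Expressivity of neural networks with random weights and learned biases. ICLR, 2025.

[8] J. Liu, A. Andoni, D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.

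[9] F. Guth, B. Ménard, G. Rochette, S. Mallat. A rainbow in deep network black boxes. JMLR, 2024.

[10] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[11] A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. Preprint.

[12] Y. Ishai, A. Sahai, D. Wagner. Private circuits: Securing hardware against probing attacks. CRYPTO, 2003.

[13] N. Gladkov, A. Kolesnikov, A. Zimin. The multistochastic Monge–Kantorovich problem. J. Math. Anal. Appl., 2022.

[14] C. Martin, T. Peng, M. Mahoney. Predicting trends in the quality of state-of-the-art neural networks without access to training or testing data. Nature Communications, 2021.

[15] K. Fan, G. Pall. Imbedding conditions for Hermitian and normal matrices. Canad. J. Math., 1957.

[16] K. Wachter. The limiting empirical measure of multiple discriminant ratios. Ann. Statist., 1980.

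[17] I. Johnstone. Multivariate analysis and Jacobi ensembles: Largest eigenvalue, Tracy–Widom limits and rates of convergence. Ann. Statist., 2008.

[18] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[19] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[20] J. Wendel. A problem in geometric probability. Math. Scand., 1962.

# Appendix

## A Proof of Lemma 1

We use a telescoping argument familiar from factorizations into four involutions. By the singular value decomposition and rescaling, it suffices to treat $\mathrm{diag}(e^{x_1},\dots,e^{x_n})$ with $\sum_i x_i=0$ and $|x_i|\le\theta$.

Order the $x_i$ so that all partial sums $p_i$ satisfy $|p_i|\le\theta$. This is possible because, whenever the current sum is nonzero, a term of the opposite sign remains. Since $p_0=p_n=0$,
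$$x=(p_1,-p_1,p_3,-p_3,\dots,p_{n-1},-p_{n-1})+(0,p_2,-p_2,\dots,p_{n-2},-p_{n-2},0).$$
Up to a permutation, each summand consists of $n/2$ pairs $(p,-p)$ with $|p|\le\theta$.

Let $\Lambda_2=\mathrm{diag}(e^\theta,e^{-\theta})$, and let $U_\phi$ be the plane rotation by $\phi$. The matrix $\Lambda_2U_\phi\Lambda_2$ has determinant one. Its largest singular value varies continuously from $e^{2\theta}$ at $\phi=0$ to $1$ at $\phi=\pi/2$. Hence it has singular values $e^{\pm p}$ for some $\phi$.

Taking direct sums, the diagonal exponential of each summand has the form $U\Lambda U'\Lambda U''$ with $U,U',U''$ orthogonal. Multiplying the two expressions proves the lemma. ∎

## B Proof of Lemma 2

Write $a=a_s$, $a'=a_{s+1}$, $\alpha=a/n$ and $\alpha'=\alpha+\tau$. Draw $Z$ uniformly from $\mathrm{St}(n,a')$, independently of $F$, and put
$$\Phi=F^\top JF,\qquad \Psi=Z^\top JZ.$$
Eigenvalues are listed in decreasing order. We use three published facts.

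- **Interlacing [15].** Let $H_1,H_2$ be real symmetric matrices of sizes $p\ge a$. There is $V\in\mathrm{St}(p,a)$ with $V^\top H_1V=H_2$ if and only if $\lambda_i(\pm H_1)\ge\lambda_i(\pm H_2)$ for all $i\le a$ and both signs.
- **The Jacobi law [16, 17].** The eigenvalues of $(I+\Phi)/2$ form a real Jacobi ensemble, and $-\Phi=_d\Phi$. Let $n\to\infty$ with $\alpha\in(0,1/2)$ fixed and $a$ even. Then $\frac1n\sum_i\delta_{\lambda_i(\Phi)}$ converges weakly in probability to the measure of mass $\alpha$ with density
$$\rho_\alpha(y)=\frac{\sqrt{r_\alpha^2-y^2}}{2\pi(1-y^2)}\,\mathbf 1_{\{|y|\le r_\alpha\}},\qquad r_\alpha^2=4\alpha(1-\alpha).$$
The extreme eigenvalues converge in probability to $\pm r_\alpha$.
- **Concentration [18].** If $g$ is 1-Lipschitz on $SO(n)$ in the Frobenius norm, then $\mathbb P(|g-\mathbb Eg|>u)\le2e^{-nu^2/C}$ under Haar measure.

### B.1 Interlacing with a gap

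We claim that, with probability at least $1-C_te^{-n/C_t}$,
$$\lambda_{i+2m}(\pm\Psi)\ge\lambda_i(\pm\Phi)+8\theta\qquad\text{for all }i\le a\text{ and both signs.}\tag{1}$$

Put $r=r_\alpha$, $r'=r_{\alpha'}$ and $h=\tau/2$. Since $\alpha,\alpha'\le1/16$, we have $r<0.485$ and $r'^2-r^2\ge3.5\tau$. For $|y|\le r$, we have $|(y+h)^2-y^2|\le h$. Therefore
$$r'^2-(y+h)^2\ge(1+12\tau)(r^2-y^2),\qquad 1-(y+h)^2\le(1+\tau)(1-y^2).$$
It follows that $\rho_{\alpha'}(y+h)\ge\rho_\alpha(y)$ on $[-r,r]$.

For $r\le y\le r+h$, we have $r'^2-(y+h)^2\ge2.5\tau$, so $\rho_{\alpha'}(y+h)\ge\sqrt\tau/5$. Integrating gives
$$\int_{x+h}^\infty\rho_{\alpha'}\ \ge\ \int_x^\infty\rho_\alpha+\frac{\tau^{3/2}}{10}\qquad(|x|\le r).$$
For $0\le u\le\alpha$, define $q_\alpha(u)\in[-r,r]$ by $\int_{q_\alpha(u)}^\infty\rho_\alpha=u$, and define $q_{\alpha'}$ likewise. Since $2m/n\le\tau^{3/2}/10$,
$$q_{\alpha'}\Big(\frac{i+2m}{n}\Big)\ge q_\alpha\Big(\frac in\Big)+\frac\tau2.\tag{2}$$

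The function $q_\alpha$ is continuous on $[0,\alpha]$. The Jacobi law, including the convergence of the extremes, thus gives $\max_i|\lambda_i(\Phi)-q_\alpha(i/n)|\to0$ in probability. The eigenvalues are bounded, so their expectations also converge uniformly.

Each $\lambda_i(\Phi)$ is a 2-Lipschitz function of a Haar matrix in $SO(n)$ whose first $a$ columns are $F$. By concentration and a union bound, all of them lie within $\tau/8$ of $q_\alpha(i/n)$, except with probability $C_te^{-n/C_t}$. Only $4t+1$ values of $\alpha$ occur, and small $n$ is covered by enlarging $C_t$. The same holds for $-\Phi$ and, with $\alpha'$, for $\pm\Psi$. Now (2) gives (1), because $\tau/4=8\theta$.

### B.2 Matching two Gram matrices

Assume (1). Let $\Delta=[\,I_m\ \ 0\,]\in\mathbb R^{m\times a}$. We construct $\Gamma\in\mathbb R^{a'\times a}$, depending only on $(\Phi,\Psi)$, whose first $m$ rows are $\sqrt\theta\,\Delta$ and which satisfies
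$$\begin{aligned}\Gamma^\top\Gamma&=\cosh(2\theta)I+\sinh(2\theta)\Phi=(\Lambda F)^\top(\Lambda F),\\ \Gamma^\top\Psi\Gamma&=\sinh(2\theta)I+\cosh(2\theta)\Phi=(\Lambda F)^\top J(\Lambda F).\end{aligned}\tag{3}$$

Split $\Psi$ into blocks, with $\Psi_{11}$ of size $m\times m$. Choose $Y\in\mathrm{St}(a'-m,a'-2m)$ with $\Psi_{12}Y=0$, and put $\Psi_0=Y^\top\Psi_{22}Y$. This is a compression of $\Psi$ of codimension $2m$, so $\lambda_i(\pm\Psi_0)\ge\lambda_{i+2m}(\pm\Psi)$. Define
$$G=\cosh(2\theta)I+\sinh(2\theta)\Phi-\theta\Delta^\top\Delta,$$
$$H=\sinh(2\theta)I+\cosh(2\theta)\Phi-\theta\Delta^\top\Psi_{11}\Delta .$$
Since $\|\Phi\|,\|\Psi\|\le1$ and $\theta<1/100$, both $\|G-I\|$ and $\|H-\Phi\|$ are at most $3.1\theta$. Hence $\|G^{-1/2}-I\|\le2\theta$, and
$$\|G^{-1/2}HG^{-1/2}-\Phi\|\le3.1\theta+(1+3.1\theta)\big((1+2\theta)^2-1\big)\le8\theta .$$
By Weyl's inequality, (1) and the interlacing theorem, there is $V\in\mathrm{St}(a'-2m,a)$ with $V^\top\Psi_0V=G^{-1/2}HG^{-1/2}$. Take
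$$\Gamma=\begin{pmatrix}\sqrt\theta\,\Delta\\ YVG^{1/2}\end{pmatrix}.$$
The cross terms in $\Gamma^\top\Psi\Gamma$ vanish because $\Psi_{12}Y=0$. Both identities in (3) follow.

### B.3 The randomized map

Let $\mathcal K=O(n/2)\times O(n/2)$, the group of orthogonal matrices that commute with $J$. Two matrices $X,X'$ of the same size lie in one $\mathcal K$-orbit exactly when
$$X^\top X=X'^\top X'\quad\text{and}\quad X^\top JX=X'^\top JX'.$$
Indeed, these conditions say that their upper halves have the same Gram matrix, and so do their lower halves.

If (1) holds, then by (3) the set $\{g\in\mathcal K:gZ\Gamma=\Lambda F\}$ is nonempty. It is a coset of a closed subgroup, and we draw $g$ uniformly from it. If (1) fails, we draw $g$ uniformly from $\mathcal K$. In both cases we output $F'=gZ$.

**Uniformity.** Replacing $F$ by $g_0F$, for a fixed $g_0\in\mathcal K$, preserves the law of $(F,Z)$. It leaves $\Phi$, $\Psi$ and $\Gamma$ unchanged. Since $g_0$ commutes with $\Lambda$, it multiplies the set from which $g$ is drawn on the left by $g_0$. Thus the law of $F'$ is $\mathcal K$-invariant. Also, $F'$ always lies in the orbit of $Z$. A $\mathcal K$-invariant law is determined by the law of the orbit, so $F'=_dZ$.

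**Carrying.** On the event (1) we have $\Lambda F=F'\Gamma$. Suppose that $X=F\Gamma_0$, where the first $m$ rows of $\Gamma_0$ are $cI_m$. Then $\Lambda X=F'\Gamma\Gamma_0$, and the first $m$ rows of $\Gamma\Gamma_0$ are $\sqrt\theta\,cI_m$. ∎

## C Proof of Theorem 3

**Exact independence.** If layer $t+1$ is omitted, there is nothing to prove, since the other layers and all Gram matrices are unchanged. Suppose that layer $j\le t$ is omitted. Let $\mathcal V_j$ be the $\sigma$-field generated by
$$(W_i)_{i\le t+1,\ i\ne j},\qquad W_jW_j^\top,\qquad (N_i)_{i\le t},\qquad T_j .$$
The matrices $B_i$ for $i\ne j$, as well as $A$ and $F_*$, are $\mathcal V_j$-measurable.

For a fixed $g\in O(n)$, consider the substitution
$$W_j\longmapsto W_j\big(E_{j-1}gE_{j-1}^\top+I-E_{j-1}E_{j-1}^\top\big).$$
The orthogonal factor depends only on earlier layers. By right-invariance, the substitution preserves the joint law of all the layers. It fixes $N_j$, and hence every $N_i$, and it sends $B_j$ to $B_jg$. Thus it fixes every generator of $\mathcal V_j$ and sends $O_j$ to $O_jg$. Consequently, $O_j$ is Haar distributed and independent of $\mathcal V_j$.

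The frame $F_{j-1}$ depends only on earlier layers and earlier auxiliary randomness. Hence $O_jF_{j-1}$ is uniform given $\mathcal V_j$. Each later operation in Step 3 is one of the following:

- multiplication by a $\mathcal V_j$-measurable orthogonal matrix;
- an application of Lemma 2 with fresh randomness;
- a fresh uniform draw.

Which operation is applied is also determined by $\mathcal V_j$. All three preserve uniformity, so $F_t$ is uniform given $\mathcal V_j$.

Replacing $F_t$ by $gF_t$ multiplies the set in Step 5 on the right by $g^{-1}$. Thus the conditional law of $Q$ is right-invariant, and $Q$ is Haar distributed and independent of $\mathcal V_j$. It follows that
$$W_{t+1},\qquad Q,\qquad \big((W_i)_{i\le t,\ i\ne j},\,W_jW_j^\top,\,N_t\big)$$
are mutually independent. The matrix $R$ is a function of the last two objects. Conditionally on them, $W_{t+1}R$ therefore has law $\mu$. This proves part 1. The argument does not condition on the construction succeeding.

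**Correctness.** The condition number of $T_j$ equals that of $W_jE_{j-1}$. We bound it for each initialization.

- For Gaussian initialization, $W_jE_{j-1}$ is a multiple of a standard $d\times n$ Gaussian matrix. The singular values of the latter lie in $[\sqrt d-2\sqrt n,\sqrt d+2\sqrt n]$, except with probability $2e^{-n/2}$ [19]. Since $2\sqrt{n/d}\le\theta/5$, the condition number is at most $e^{\theta/2}$.
- Normalizing the rows multiplies the condition number by at most the ratio of the largest to the smallest row norm. By Gaussian concentration, this ratio is at most $e^{\theta/2}$, except with probability $2de^{-\theta^2d/C}$.
- For Haar initialization, the condition number is one.

Given $\mathcal V_j$, the input to each application of Lemma 2 in layer $j$ is uniform. By a union bound, all condition numbers are at most $e^\theta$ and all $4t$ applications succeed, except with probability $C_te^{-d/C_t}$.

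On this event, induction shows that $F_j$ carries $X_j$ for every $j$. The first $m$ columns of $W_t\cdots W_1$ are $E_tX_t$. The required corner is therefore
$$AQX_t=AF_*\begin{pmatrix}cI_m\\ *\end{pmatrix}=\frac{c\,\sigma_{\min}(A)}{1+\|M\|}\,M,$$
with $c>0$. ∎

## D Proofs of Theorem 1 and Theorem 2(a)

### D.1 The bias rule

Put $w_1=w+1$. By adding a neuron that carries the constant 1 and padding with zeros, we write the target as
$$y_0=(x,1,0,\dots,0),\qquad y_i=(M_iy_{i-1})_+,\qquad f(x)=M_{D+1}y_D .$$
Here $M_1,\dots,M_D$ are $w_1\times w_1$ matrices and $M_{D+1}$ is a row vector.

Let $\Pi_m$ be the projection of $\mathbb R^d$ onto its first $m$ coordinates. We declare each hidden layer of our network to be either *linear* or *gated at $m$*, for some $m$. Starting from $z_0=h_0+e_{k+1}$, define
$$z_\ell=W_\ell z_{\ell-1}\quad\text{(linear)},\qquad z_\ell=\Pi_m(W_\ell z_{\ell-1})_+\quad\text{(gated)}.$$

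Choose a deterministic $\nu\ge1$ such that $\max_\ell\|W_\ell^0\|\le\nu$ with probability at least $1-\delta/4$, and put $\beta=2\nu^L$. Set $o_0=-e_{k+1}$. Set $o_\ell=\beta\mathbf 1$ for linear layers and $o_\ell=0$ for gated layers. The biases are
$$b_\ell=-W_\ell o_{\ell-1}+\begin{cases}\beta\mathbf 1&\text{if layer }\ell\text{ is linear},\\ -\beta(I-\Pi_m)\mathbf 1&\text{if layer }\ell\text{ is gated at }m,\\ 0&\text{if }\ell=L.\end{cases}$$
When the norm bound holds, $\|W_\ell z_{\ell-1}\|\le\beta$ for every input in the unit ball. Induction then gives $h_\ell=z_\ell+o_\ell$, and so $\mathcal N(x)=(W_Lz_{L-1})_1$. This rule does not involve the matrices $M_i$.

### D.2 Proof of Theorem 1

Let $m=4w_1+\lceil8\ln(8/\delta)\rceil$. In every block, declare the first $t$ layers linear and the last layer gated at $m$. Leave $W_L$ unrotated, and let $u$ be its first row.

By right-invariance, the entries of $u$ are almost surely nonzero and have independent uniform signs. By Hoeffding's inequality, the first $m$ entries include at least $w_1$ of each sign, except with probability $2e^{-m/8}\le\delta/4$.

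In that case, choose distinct indices $p(1),\dots,p(w_1)\le m$ such that
$$\gamma_l=M_{D+1}[l]/u_{p(l)}\ge0 .$$
Let $M_D'$ have row $p(l)$ equal to $\gamma_l$ times row $l$ of $M_D$, and let its other rows be zero. If there are too few entries of either sign, put $M_D'=0$.

Apply Theorem 3 to the $D$ blocks, with independent auxiliary randomness and with the matrices $M_1,\dots,M_{D-1},M_D'$ padded to size $m\times m$. By the assumption on $d$, all applications succeed except with probability $\delta/2$.

Suppose that none of the three kinds of failure occurs. By positive homogeneity of the ReLU, the value of $z$ at the end of block $i<D$ is a positive multiple of $y_i$, padded with zeros. At the end of block $D$, coordinate $p(l)$ equals $c\gamma_ly_D[l]$ for a common $c>0$, and the other coordinates vanish. Hence $\mathcal N=cf$, with probability at least $1-\delta$.

Conditionally on $W_L$, the blocks are independent and their target matrices are fixed. Part 2 of the theorem thus follows from part 1 of Theorem 3. Part 3 holds by construction. ∎

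### D.3 Proof of Theorem 2(a)

Let $s=\lceil8\ln(4w_1D/\delta)\rceil+1$. Define
$$n_{D+1}=1,\qquad n_i=w_1(4n_{i+1}+s)\quad(i=D,\dots,1).$$
Then $n_1\le(5w_1)^Ds$. Declare the first $t$ layers linear, and layer $t+i$ gated at $n_i$ for $1\le i\le D$. Split these $n_i$ coordinates into $w_1$ equal groups, and let $\pi_i(p)$ be the group of coordinate $p$. Put $\pi_{D+1}(1)=1$.

We use Wendel's theorem [20]. If $g$ random vectors in $\mathbb R^q$ are almost surely in general position, and their joint law is invariant under individual sign changes, then they lie in a common half-space through the origin with probability $\mathbb P(\mathrm{Bin}(g-1,1/2)\le q-1)$.

Apply this to the columns of $W_{t+i+1}$ in one group, restricted to the first $n_{i+1}$ rows. The hypotheses follow from invertibility and right-invariance. By Hoeffding's inequality, these columns positively span $\mathbb R^{n_{i+1}}$, except with probability $\delta/(4w_1D)$. Thus all groups do so, except with probability $\delta/4$.

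On this event, start from $\gamma_{D+1,1}=1$. For $i=D,\dots,1$, choose numbers $\gamma_{i,p}\ge0$ such that
$$\sum_{p:\ \pi_i(p)=l}W_{t+i+1}[q,p]\,\gamma_{i,p}=\gamma_{i+1,q}\,M_{i+1}[\pi_{i+1}(q),l]\qquad(q\le n_{i+1},\ l\le w_1).\tag{4}$$
Let $M$ be the $n_1\times n_1$ matrix whose row $p$ is $\gamma_{1,p}$ times row $\pi_1(p)$ of $M_1$, padded with zeros. Off this event, put $M=0$. Apply Theorem 3 to the first $t+1$ layers. By the assumption on $d$, it succeeds except with probability $\delta/2$.

When nothing fails, there is $c>0$ such that
$$z_{t+i}[p]=c\,\gamma_{i,p}\,y_i[\pi_i(p)]\qquad(p\le n_i).$$
This holds for $i=1$ by the choice of $M$, and (4) passes it from $i$ to $i+1$. The case $i=D$ of (4) gives $\mathcal N=cf$.

Finally, $M$ depends only on the target and the unrotated layers $t+2,\dots,L$. Conditioning on those layers shows that every set omitting one of the first $t+1$ layers looks untrained. ∎

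## E Proof of Theorem 2(b)

Put $s=\min(t,L-1)$. The matrices $W_1,\dots,W_s$ are independent with law $\mu$. For a fixed $z\ne0$ and $W\sim\mu$, every coordinate of $Wz$ is almost surely nonzero. By induction and a finite union bound, the following therefore holds almost surely, with $v$ padded by zeros:

> For every $j\le s$ and all nonzero diagonal $0/1$ matrices $\Omega_1,\dots,\Omega_{j-1}$, every coordinate of $W_j\Omega_{j-1}W_{j-1}\cdots\Omega_1W_1v$ is nonzero.

Fix an outcome that has this property and satisfies $\mathcal N=cf$. We show by induction on $j\le s$ that there is an open ball, centered on the line $\mathbb Rv$ and contained in the unit ball, on which no preactivation of the first $j$ layers vanishes.

For $j=0$, take the open unit ball. Suppose that the claim holds for $j-1$. On the corresponding ball, the first $j-1$ layers have constant activation patterns $\Omega_1,\dots,\Omega_{j-1}$.

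If some $\Omega_i$ were zero, $\mathcal N$ would be constant on this ball. By invariance along $v$, the function $f$ would then be constant near the origin. Homogeneity would give $f=0$, contradicting nonlinearity.

So all the patterns are nonzero. Each preactivation of layer $j$ is therefore affine on the ball, with nonzero derivative along $v$. Each vanishes at no more than one point of the line inside the ball. Choose a point of the line inside the ball at which none vanishes, and take a small ball around it. This completes the induction.

The first $s$ layers thus compute an affine map on a closed ball with some center $x_0\in\mathbb Rv$ and radius $\rho>0$, contained in the unit ball. For $\|x\|\le1$, invariance and homogeneity give
$$f(x)=\frac{f(x_0+\rho x)}{\rho}=\frac{\mathcal N(x_0+\rho x)}{c\rho}.$$
Absorbing the affine map into layer $s+1$ expresses the right-hand side as a network with $L-1-s$ hidden layers. Hence $D(f)\le L-1-s$. Since $f$ is nonlinear, $D(f)\ge1$, which forces $s=t$. We conclude that $L\ge D(f)+t+1$. ∎
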